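# Exact Convergence Rates for Jump-Preserving Procedures Based on a Given Number of Linear Fits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many jump-preserving smoothers compute a few linear fits at each point and then choose among them. We determine the best worst-case convergence rate that can be reached with $R$ fits, for regression on a regular $d$-dimensional grid with Gaussian errors. The fits may be any linear statistics fixed in advance, they may be combined by arbitrary functions, and the final choice among $R$ such combinations may use all the data. For Besov-type classes with $\beta$ derivatives in $L_p$, where $d/\beta\le p<2$, and for each fixed $R$, the best mean squared error has order $n^{-2\beta_R/(2\beta_R+d)}$, where $\beta_R=\beta(1-\theta^R)$ and $\theta=(d/\beta)(1/p-1/2)$. The case $R=1$ gives the classical linear minimax rate. No fixed $R$ gives the minimax rate, for which $(1+o(1))\log\log n/\log(1/\theta)$ fits are necessary and sufficient. For bounded planar images of bounded variation, the best mean squared error has order $n^{-R/(2R+1)}$. The results extend to $L_q$ losses with $1\le q<\infty$ and $q>p$. When the fits are sufficiently local, selecting global bandwidths from polynomially many candidates does not improve the exponents.

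*Key Words:* Bounded variation; Jump-preserving curve fitting; Linear smoothers; Minimax rate; Nonparametric regression; Spatial adaptation.

## 1 Introduction

Regression functions often have jumps or other local irregularities. Level shifts in climate records and edges in images are familiar examples. A linear smoother blurs such features, and a common remedy is to compute several linear fits at each point and let the data decide which one to use. This article determines how much that remedy can achieve.

We consider the model

$$y(x)=f(x)+\epsilon(x),\qquad x\in\mathcal X=\{0,2^{-J},\dots,1-2^{-J}\}^d, \tag{1.1}$$

where $J\ge1$, the sample size is $n=2^{Jd}$, and the errors are independent $N(0,\sigma^2)$ variables with known $\sigma>0$. Functions are identified with their vectors of values on $\mathcal X$. Put $\|g\|_q=(n^{-1}\sum_x|g(x)|^q)^{1/q}$. For $1\le q<\infty$, the risk of an estimator over a class $\mathcal F$ is

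$$r(\widehat f,\mathcal F)=\sup_{f\in\mathcal F}\big(E\|\widehat f-f\|_q^q\big)^{1/q}.$$

For $d=1$, Qiu (2003) fits one line to the left of $x$ and another to the right, and keeps the fitted value with the smaller residual sum of squares (RSS). Gijbels *et al.* (2007) add a centered fit as a third candidate. The image filter of Kuwahara *et al.* (1976) chooses among four quadrant averages. The following definition contains these procedures, together with all variants that use other windows, kernels, degrees or decision rules.

**Definition 1.1** An estimator is an *$(R,M)$-procedure* if, for each $x\in\mathcal X$, there are nonrandom vectors $w_{x,1},\dots,w_{x,R}\in\mathbb R^n$ and nonrandom measurable functions $\Phi_{x,1},\dots,\Phi_{x,M}$ such that

$$\widehat f(x)=\Phi_{x,m(x)}\big(\langle w_{x,1},y\rangle,\dots,\langle w_{x,R},y\rangle\big). \tag{1.2}$$

The index $m(x)\in\{1,\dots,M\}$ may be any measurable function of all the data.

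The weights need not be local, positive or translation invariant, and the functions $\Phi_{x,m}$ need not be continuous. Any rule that selects one of $R$ linear fits is an $(R,R)$-procedure. With a fixed bandwidth, Qiu's estimator is a $(2,3)$-procedure, the third option being the average used for ties. Some bound on $M$ is needed, since any estimator can be imitated by choosing among sufficiently many constants.

Suppose that $q=2$ and that $\mathcal F$ has $\beta$ derivatives in $L_p$, in the sense made precise in Section 3, with $d/\beta\le p<2$. We show that, for fixed $M\ge R$, the smallest value of $r(\widehat f,\mathcal F)^2$ over all $(R,M)$-procedures has order

$$n^{-2\beta_R/(2\beta_R+d)},\qquad \beta_R=\beta(1-\theta^R),\qquad \theta=\frac d\beta\Big(\frac1p-\frac12\Big). \tag{1.3}$$

Each additional fit therefore multiplies the lost smoothness $\beta-\beta_R$ by the same factor $\theta$. For example, take a twice differentiable curve with added jumps whose magnitudes satisfy $\sum_i|d_i|^{1/2}\le1$. The best mean squared errors with one, two and three fits have orders $n^{-1/2}$, $n^{-7/11}$ and $n^{-37/53}$, while the minimax rate is $n^{-4/5}$. A more general formula covers other losses and the case $p<d/\beta$, which includes images with edges.

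The two ends of (1.3) are well studied. Nemirovski (1985) and Donoho and Johnstone (1998) showed that linear estimators behave as if the smoothness were only $\beta_1$. Sadhanala *et al.* (2016, 2021) obtained related results for total variation classes on grids. At the other end, Lepski *et al.* (1997) and Goldenshluger and Nemirovski (1997) showed that local bandwidth selection is minimax or nearly so; the usual implementation has of order $\log n$ bandwidths. Multivariate theory is given by Goldenshluger and Lepski (2008), Lepski (2015) and, for bounded variation, del Álamo *et al.* (2021).

Between these ends, the results known to us concern particular filters. For instance, Arias-Castro and Donoho (2009) showed that, on piecewise Lipschitz functions at a fixed noise level, a running median has the same rate as a linear filter, while a two-scale median does better. We know of no earlier rate for the class (1.2).

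Several ingredients of our proofs are borrowed. Gaussian priors are a classical tool for studying linear estimators (Pinsker 1980). Our selection rules follow Donoho (1997), Birgé and Massart (2001) and Goldenshluger and Lepski (2008). Exponents that converge geometrically, with a resulting $\log\log$ threshold, also occur for batched bandits (Perchet *et al.* 2016). The new step is a rank argument, which shows that $R$ linear statistics cannot serve $R+1$ suitably chosen priors at once.

Section 2 describes the procedures that attain the optimal rates. The main theorems are stated in Section 3 and applied to curves and images in Section 4. Section 5 discusses their limits. Proofs are in the Appendix.

## 2 Procedures Based on $R$ Local Polynomial Fits

For $0\le j\le J$, let $\mathcal D_j$ be the partition of $[0,1)^d$ into half-open dyadic cubes of side $2^{-j}$. For such a cube $Q$, let $|Q|$ be its volume and $3Q$ the concentric half-open cube with three times its side. Fix a degree $k\ge0$. Let $\Pi_jg$ be the least squares fit to $g$ by a separate polynomial of degree at most $k$ on each cube of $\mathcal D_j$. Note that $\Pi_Jg=g$.

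Given levels $j_1\le\dots\le j_R\le J$, our fits are

$$\widehat f_s(x)=\Pi_{j_s}y(x),\qquad s=1,\dots,R.$$

The standard deviation of $\widehat f_s(x)$ is at most a constant times $\tau_s=(2^{j_sd}/n)^{1/2}$.

The first selection rule uses residual sums of squares. Let $RSS(Q)$ be the RSS of the polynomial fitted on $Q$. Among the partitions $\mathcal P$ of $[0,1)^d$ into cubes from $\mathcal D_{j_1}\cup\dots\cup\mathcal D_{j_R}$, choose one that minimizes

$$\sum_{Q\in\mathcal P}\{RSS(Q)+4\sigma^2(D+6)\},\qquad D=\binom{k+d}{d}, \tag{2.1}$$

and use the fitted polynomial on each of its cubes. The minimum can be found by working from small cubes to large ones and comparing each cube with its best subdivision. This is an $(R,R)$-procedure.

The second rule looks only at the $R$ fitted values at $x$. Let $\lambda_s=C_1(1+j_s-j_1)^{1/2}\tau_s$, where $C_1$ is a sufficiently large constant depending on $\sigma,d,k$ and $q$. The rule uses the fit whose index minimizes

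$$A_s(x)+\lambda_s,\qquad A_s(x)=\max_{t\ge s}\big(|\widehat f_s(x)-\widehat f_t(x)|-2\lambda_t\big)_+ . \tag{2.2}$$

This is an $(R,1)$-procedure. Ties in either rule are broken in a fixed order.

It remains to choose the levels. Let $\beta>0$ and $0<p<q$, and define

$$\theta=\frac{d(q-p)}{2\beta p},\qquad \beta_1=\max\Big\{\beta-\frac dp+\frac dq,\ \frac{\beta p}q\Big\},\qquad G_s=\sum_{i=0}^{s-1}\theta^{-i},$$

$$\frac1{\beta_R}=\frac1\beta+\frac1{G_R}\Big(\frac1{\beta_1}-\frac1\beta\Big),\qquad \nu_R=\frac{\beta_R}{2\beta_R+d}. \tag{2.3}$$

Since $0<\beta_1<\beta$, the sequence $\nu_R$ is strictly increasing. If $q=2$ and $\beta p\ge d$, then $\beta_1=\beta(1-\theta)$ and (2.3) reduces to (1.3).

Put $\psi=n^{-\nu_R}$ and define the bandwidths

$$h_s=\psi^{u_s},\qquad u_s=\frac1\beta+\frac{G_s}{G_R}\Big(\frac1{\beta_1}-\frac1\beta\Big),\qquad s=1,\dots,R. \tag{2.4}$$

The *balanced levels* are the integers $j_s$ with $h_s/2<2^{-j_s}\le h_s$. Appendix A checks that $j_R\le J$. With $\alpha_s=(nh_s^d)^{-1/2}$, we have

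$$\alpha_1=\psi,\qquad \alpha_{s+1}^{\,q-p}h_s^{\beta p}=\psi^q\quad(1\le s<R),\qquad h_R^{\beta_1}=\psi. \tag{2.5}$$

Indeed, $u_1=1/\beta_R$ gives $\alpha_s=\psi^{1-d(u_s-u_1)/2}$. The middle identity is then equivalent to $\theta(u_{s+1}-u_1)=u_s-1/\beta$, which follows from $\theta(G_{s+1}-1)=G_s$.

The identities (2.5) equalize $R+1$ sources of error. These are the noise in the widest fit, the features too narrow for one fit but too weak for the next, and the bias of the narrowest fit.

## 3 Optimal Convergence Rates

We impose two conditions on $\mathcal F$. The first says that its members have $\beta$ derivatives in $L_p$.

**(C1)** There is a constant $L$ such that every $f\in\mathcal F$ satisfies $\|f\|_\infty\le L$ and $\|f-\Pi_jf\|_p\le L2^{-j\beta}$ for $0\le j\le J$.

The second says that $\mathcal F$ contains the usual sums of bumps with this smoothness. Let $\phi_Q$, indexed by the dyadic cubes, be functions with $1_Q\le\phi_Q\le1_{3Q}$. They may be indicators or smooth bumps. A *layer* is a function $\sum_{Q\in\mathcal D_j}c_Q\phi_Q$, for some $j\le J$, with

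$$\max_Q|c_Q|\le1,\qquad \sum_{Q\in\mathcal D_j}|Q|\,|c_Q|^p\le2^{-j\beta p}.$$

Put $\gamma=\max(1,1/p)$.

**(C2)** For some such system $\phi_Q$ and some $c_0>0$, the class $\mathcal F$ contains $c_0m^{-\gamma}(g_1+\dots+g_m)$ for all $m\ge1$ and all layers $g_1,\dots,g_m$.

For the RSS rule we need a local version of (C1). Let $e(f,Q)$ be the root mean square of $f-\Pi_jf$ over the design points of $Q\in\mathcal D_j$.

**(C1′)** Every $f\in\mathcal F$ satisfies $\|f\|_\infty\le L$ and $\sum_{Q\in\mathcal D_j}|Q|\,e(f,Q)^p\le(L2^{-j\beta})^p$ for $0\le j\le J$.

When $p\le2$, (C1′) implies (C1) by Jensen's inequality. Section 4 verifies these conditions for several standard classes.

Throughout, $\beta>0$, $1\le q<\infty$ and $0<p<q$ are fixed. The letters $c$ and $C$ denote positive constants depending only on $\beta,p,q,d,k,\sigma,L,c_0$ and $C_1$. In particular, they do not depend on $n$, $R$ or $M$.

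**Theorem 3.1** Suppose that (C2) holds. For all $R,M\ge1$, every $(R,M)$-procedure satisfies

$$r(\widehat f,\mathcal F)\ge c\,M^{-1}R^{-\gamma-2}\,n^{-\nu_R}. \tag{3.1}$$

The proof is given in Appendix A. The next theorem, proved in Appendix B, shows that ordinary local polynomial fits attain this rate.

**Theorem 3.2** Suppose that (C1) holds, and use the balanced levels.

(i) The rule (2.2) satisfies $r(\widehat f,\mathcal F)\le CR^{1/q}(\log n)^{1/2}n^{-\nu_R}$.

(ii) For each fixed $R$, there is a data-based rule that selects one of $\widehat f_1(x),\dots,\widehat f_R(x)$ at each $x$ and satisfies $r(\widehat f,\mathcal F)=O(n^{-\nu_R})$.

(iii) If $q=2$ and (C1′) holds, the RSS rule (2.1) satisfies $r(\widehat f,\mathcal F)\le CR^{1/2}n^{-\nu_R}$.

Under (C1) and (C2), the best risk of an $(R,M)$-procedure therefore has exact order $n^{-\nu_R}$ for all fixed $M\ge R$. For $M=1$, where nothing but the $R$ statistics is available, the exponent is the same.

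We next let $R$ grow with $n$. Put $\nu_\infty=\lim_R\nu_R$. From (2.3),

$$\nu_\infty=\frac{\beta}{2\beta+d}\quad\text{if }\theta\le1,\qquad \nu_\infty=\frac{\beta_1}{2(\beta-d/p)_++d}\quad\text{if }\theta>1. \tag{3.2}$$

These are the familiar minimax exponents. Part (i) of the next theorem is standard and is included because our conditions are stated abstractly.

**Theorem 3.3** Suppose that (C1) and (C2) hold.

(i) Every estimator satisfies $r(\widehat f,\mathcal F)\ge cn^{-\nu_\infty}$.

(ii) Fix $A\ge2$. Let $R_n^*$ be the smallest $R$ for which some $(R,R)$-procedure has risk at most $(\log n)^An^{-\nu_\infty}$. As $n\to\infty$,

$$R_n^*=(1+o(1))\frac{\log\log n}{|\log\theta|}\quad\text{if }\theta\ne1,\qquad R_n^*\asymp\frac{\log n}{\log\log n}\quad\text{if }\theta=1.$$

(iii) If $\theta<1$, the rule (2.2) with at most $\log\log n/|\log\theta|+C$ suitably chosen levels satisfies $r(\widehat f,\mathcal F)\le Cn^{-\nu_\infty}$.

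Thus, when $\theta<1$, the number of fits needed for the exact minimax rate is $(1+o(1))\log\log n/|\log\theta|$. The proof is in Appendix C.

Bandwidths are often selected from the data, for instance by cross-validation as in Qiu (2003). The fits are then no longer linear. The last theorem, proved in Appendix D, shows that such global tuning does little for local procedures.

**Theorem 3.4** Suppose that (C2) holds and that $H$ different $(R,M)$-procedures are given. Let $b$ be the smallest integer with $2^{(b-2)d}\ge24(R+1)\log(2H)$. Assume that $b<J$ and that, in each procedure, the weight vectors at $x$ vanish at all points farther than $2^{-b}$ from $x$ in the maximum norm. Let $\widehat f$ equal one of the $H$ estimators, chosen from the data in any way, with the same choice at all $x$. Then

$$r(\widehat f,\mathcal F)\ge c\,M^{-1}R^{-\gamma-2}\{R\log(2H)\}^{-\beta/d}\,n^{-\nu_R}.$$

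If $R$ is fixed and $H$ is at most a power of $n$, the windows may be as wide as a small multiple of $(\log n)^{-1/d}$, and the bound differs from (3.1) only by a power of $\log n$.

## 4 Applications

In this section $q=2$, so the optimal mean squared error has order $n^{-2\nu_R}$.

**Curves with an unrestricted number of jumps.** Let $d=1$ and $\beta\ge1$. Let $\mathcal J_\beta$ consist of the functions

$$f(x)=g(x)+\sum_id_i1\{x\ge s_i\},\qquad \sum_i|d_i|^{1/\beta}\le1,$$

where $g$ lies in the unit Hölder ball of order $\beta$. The positions $s_i\in[0,1]$ may be close to each other or to the boundary.

Take $p=1/\beta$ and $k=\lceil\beta\rceil-1$. For $Q\in\mathcal D_j$, we have $e(f,Q)\le C2^{-j\beta}+\sum_{s_i\in Q}|d_i|$. Since $p\le1$, this gives (C1′). With $\phi_Q=1_Q$, a sum of $m$ layers is a step function with $\sum_i|d_i|^p\le2m$, which gives (C2). Hence

$$\beta_R=\beta\Big\{1-\Big(1-\frac1{2\beta}\Big)^R\Big\}.$$

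On $\mathcal J_2$, Qiu's estimator therefore has worst-case mean squared error at least $cn^{-7/11}$ for every kernel and fixed bandwidth. By Theorem 3.4, the bound $cn^{-7/11}(\log n)^{-4}$ holds if cross-validation chooses among at most $n$ bandwidths, all below a small multiple of $1/\log n$. The rule (2.1) with two local linear fits attains $n^{-7/11}$.

**Bounded variation.** Let $\mathcal T_d$ consist of the functions with $\|f\|_\infty\le1$ and

$$n^{-(d-1)/d}\sum_{x\sim x'}|f(x)-f(x')|\le1,$$

where the sum is over pairs of neighboring grid points. The left side is the total variation of the extension of $f$ that is constant on each pixel.

Take $\beta=p=1$ and $k=0$. The $L_1$ Poincaré inequality on each cube gives (C1). For $d\le2$, the Sobolev–Poincaré inequality gives $e(f,Q)\le C2^{j(d-1)}TV(f;Q)$, and hence (C1′). A layer of indicators has total variation at most $2d$, so (C2) holds. Here $\theta=d/2$ and $\beta_1=1/2$, so that

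$$2\nu_R=\frac{2}{2+d+d/G_R}.$$

In the plane, $2\nu_R=R/(2R+1)$. For example, no rule for choosing among four fixed windows does better than $n^{-4/9}$. The plane is also the critical case of Theorem 3.3. Coming within logarithmic factors of the minimax rate takes of order $\log n/\log\log n$ fits when $d=2$, but only of order $\log\log n$ in every other dimension.

**Sobolev classes.** Let $\mathcal W_p^\beta$ be the unit ball of the Sobolev space $W_p^\beta([0,1]^d)$, where $\beta$ is an integer, $1\le p<2$ and $\beta p>d$. Take $k=\beta-1$. On $Q\in\mathcal D_j$, the Sobolev inequality provides a polynomial within $C2^{-j(\beta-d/p)}\|D^\beta f\|_{L_p(Q)}$ of $f$ in the maximum norm. This gives (C1′). If the $\phi_Q$ are translates and dilates of one smooth bump, every layer has bounded Sobolev norm, which gives (C2). Hence (1.3) applies.

Table 4.1: The exponent $2\nu_R$ of the best mean squared error with $R$ fits.

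| Class | $\theta$ | $R=1$ | $R=2$ | $R=3$ | $R=4$ | Minimax |
|---|---|---|---|---|---|---|
| $\mathcal J_2$ | 3/4 | 1/2 | 7/11 | 37/53 | 175/239 | 4/5 |
| $\mathcal T_1$ | 1/2 | 1/2 | 3/5 | 7/11 | 15/23 | 2/3 |
| $\mathcal T_2$ | 1 | 1/3 | 2/5 | 3/7 | 4/9 | 1/2 |
| $\mathcal T_3$ | 3/2 | 1/4 | 5/17 | 19/61 | 65/203 | 1/3 |
| $\mathcal W_1^2$, $d=1$ | 1/4 | 3/4 | 15/19 | 63/79 | 255/319 | 4/5 |

## 5 Concluding Remarks

We have found the convergence rates that lie between the linear minimax rate and the minimax rate when an estimator is built from $R$ linear fits at each point. On the classes considered, arbitrary weights and arbitrary nonlinear combinations give no better exponent than a choice among $R$ local polynomial fits.

The results have several limits. First, they are worst-case statements. The least favorable functions have closely spaced irregularities, and a few fits may do much better on a curve with well-separated jumps. Second, the levels in Theorems 3.2 and 3.3 depend on $\beta$ and $p$, and we have not treated unknown smoothness. Third, for $M=1$ we do not know whether some logarithmic factor is needed in Theorem 3.2(i). Finally, Definition 1.1 with small $R$ and $M$ does not cover running medians, repeated smoothing, or averages whose weights vary continuously with the RSS values, as in McDonald and Owen (1986). Corresponding lower bounds for general procedures of these kinds would need further ideas.

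## Appendix

## A Proof of Theorem 3.1

We begin with the rank argument. The Euclidean norm is written $|\cdot|_2$.

**Lemma A.1** Let $V\subset\mathbb R^n$ be a subspace of dimension at most $R$. Let $\phi_0,\dots,\phi_R\in\mathbb R^n$ and $a_0,\dots,a_R>0$ satisfy $a_s^2\sum_{t>s}|\phi_t|_2^2\le\sigma^2$ for all $s$. Put

$$v_s=\min_{w\in V}\Big\{\sigma^2|w|_2^2+a_s^2\sum_{t\le s}(\langle w,\phi_t\rangle-1)^2\Big\}.$$

Then $\sum_{s=0}^Rv_s/a_s^2\ge1/4$.

*Proof.* Let $w_s$ attain the minimum. Define $(R+1)\times(R+1)$ matrices by $K_{st}=\langle w_s,\phi_t\rangle$ and $T_{st}=1\{t\le s\}$. By the Cauchy–Schwarz inequality,

$$a_s^2\sum_{t>s}\langle w_s,\phi_t\rangle^2\le\sigma^2|w_s|_2^2.$$

Hence $v_s/a_s^2\ge\sum_t(K_{st}-T_{st})^2$.

The vectors $w_0,\dots,w_R$ are linearly dependent, so $K$ is singular. Let $z$ be a unit vector with $Kz=0$. The matrix $T^{-1}$ takes first differences and has operator norm at most 2. Therefore

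$$\frac14\le|Tz|_2^2=|(K-T)z|_2^2\le\sum_{s,t}(K_{st}-T_{st})^2.\qquad\square$$

**The bandwidths.** Put $\eta=(\beta-d/p)_+$, $h_0=1$, $j_0=0$ and $\alpha_{R+1}=h_R^\eta$. Since $\beta_1q=\beta p+(q-p)\eta$, the middle identity of (2.5) also holds for $s=R$. The $h_s$ decrease and $h_1^\beta\le\psi$, so this identity gives

$$\psi=\alpha_1\le\alpha_2\le\dots\le\alpha_{R+1}\le1.$$

In particular, $nh_R^d=\alpha_R^{-2}\ge1$, and so $j_R\le J$.

Define $\rho_s=(\psi/\alpha_{s+1})^q$ for $0\le s\le R$. Then $\rho_0=1$, and $\alpha_{s+1}^p\rho_s=h_s^{\beta p}$ for $s\ge1$. Also, $\alpha_{s+1}\le h_R^\eta\le h_t^{\beta-d/p}$ for all $s$ and $t$. These facts give

$$h_s^d\le\rho_s\le1,\qquad \alpha_{s+1}^p\max(\rho_s,h_t^d)\le h_t^{\beta p}\qquad(0\le t\le s\le R). \tag{A.1}$$

**The prior.** Put $a_s=c_1R^{-\gamma-1/2}\alpha_{s+1}$, where $c_1>0$ is a small constant. Draw $S$ uniformly from $\{0,\dots,R\}$. Given $S=s$, draw $U$ uniformly from the dyadic cubes whose volume lies in $(2^{-d}\rho_s,\rho_s]$. By (A.1), their level is at most $J$. Set

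$$f=a_s\sum_{t=0}^s\ \sum_{Q\in\mathcal D_{j_t},\ Q\cap U\ne\emptyset}\xi_{t,Q}\,\phi_Q, \tag{A.2}$$

where the $\xi_{t,Q}$ are independent standard normal variables, each conditioned on $|\xi_{t,Q}|\le2\sqrt{R+1}$.

The cubes in the $t$th inner sum have total volume at most $\max(\rho_s,h_t^d)$. By (A.1), coefficients on these cubes that are bounded by $2^{-\beta}\alpha_{s+1}$ define a layer. For small $c_1$,

$$|a_s\xi_{t,Q}|\le c_0(R+1)^{-\gamma}2^{-\beta}\alpha_{s+1}.$$

After adding zero layers if necessary, (C2) with $m=R+1$ shows that $f\in\mathcal F$.

**The error at one point.** Fix $x\in\mathcal X$. Let $V$ be the span of $w_{x,1},\dots,w_{x,R}$. Let $Q_t$ be the cube of $\mathcal D_{j_t}$ containing $x$, and put $\phi_t=\phi_{Q_t}$, so that $\phi_t(x)=1$. For $t>s$,

$$|\phi_t|_2^2\le3^dnh_t^d\le3^d\alpha_{s+1}^{-2}.$$

Lemma A.1 therefore applies when $c_1$ is small. It gives a nonrandom index $s=s(x)$ with $v_s\ge a_s^2/\{4(R+1)\}$.

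Put $\delta_s=a_s/(4M\sqrt{R+1})$. Call $x$ *missed* if all $M$ candidate values in (1.2) differ from $f(x)$ by more than $\delta_S$. We claim that

$$P(x\text{ is missed}\mid S,U)\ge1/3\qquad\text{when }S=s(x)\text{ and }x\in U. \tag{A.3}$$

To prove this, condition also on all coefficients other than $\xi_{t,Q_t}$, $0\le t\le s$. Suppose for the moment that these $s+1$ coefficients are untruncated standard normal variables. Then $f(x)$ and the $R$ statistics are jointly Gaussian. For $w\in V$,

$$\operatorname{Var}\{\langle w,y\rangle-f(x)\}=\sigma^2|w|_2^2+a_s^2\sum_{t\le s}(\langle w,\phi_t\rangle-1)^2.$$

Given the statistics, $f(x)$ is thus Gaussian with variance $v_s$, while the $M$ candidates are fixed. The probability that $x$ is not missed is at most

$$2M\delta_s(2\pi v_s)^{-1/2}\le(2\pi)^{-1/2}<1/2.$$

By Chebyshev's inequality, the $s+1$ coefficients all satisfy the truncation with probability at least $3/4$. Conditioning on that event restores the prior and raises the last bound to at most $2/3$. This proves (A.3).

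**The total error.** Let $Z$ be the fraction of design points in $U$ that are missed. A uniformly chosen design point of $U$ is uniform on $\mathcal X$ and independent of $S$. By (A.3),

$$EZ\ge\frac1{3(R+1)}. \tag{A.4}$$

Whichever candidates are selected,

$$\|\widehat f-f\|_q^q\ge|U|\,\delta_S^q\,Z\ge c\,(M^{-1}R^{-\gamma-1}\psi)^qZ, \tag{A.5}$$

because $|U|>2^{-d}\rho_S$ and $\rho_S\alpha_{S+1}^q=\psi^q$. The worst-case risk is at least the average risk under the prior. Since $q\ge1$, (A.4) and (A.5) give (3.1).

## B Proof of Theorem 3.2

**Properties of the fits.** For each fixed $u>0$, each polynomial $P$ of degree at most $k$ and each dyadic cube $Q$ of level at most $J$,

$$\max_{Q\cap\mathcal X}|P|\le C_u\big(\operatorname{ave}_{Q\cap\mathcal X}|P|^u\big)^{1/u}. \tag{B.1}$$

Indeed, by Markov's inequality for polynomials, $|P|\ge\frac12\sup_Q|P|$ on a subcube of fixed relative size. This subcube contains a fixed fraction of the design points of $Q$, unless the number of those points is bounded. In the latter case (B.1) is immediate.

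Taking $u=2$ in (B.1) gives

$$\|\Pi_jg\|_\infty\le C\|g\|_\infty,\qquad \operatorname{Var}\{\Pi_j\epsilon(x)\}\le C2^{jd}/n.$$

Taking $u=p$ gives $\|g\|_q\le C2^{jd(1/p-1/q)}\|g\|_p$ for $g$ in the range of $\Pi_j$.

Under (C1), it follows that

$$\|f-\Pi_jf\|_q\le C2^{-j\beta_1}. \tag{B.2}$$

If $\beta p\ge d$, apply the preceding norm inequality to each term of $f-\Pi_jf=\sum_{i=j}^{J-1}(\Pi_{i+1}-\Pi_i)f$ and sum the geometric series. If $\beta p<d$, use $\|g\|_q^q\le\|g\|_\infty^{q-p}\|g\|_p^p$.

**A good nonrandom choice.** Let the levels $j_1\le\dots\le j_R$ be arbitrary. For a positive nondecreasing sequence $\mu=(\mu_1,\dots,\mu_R)$, put

$$\Delta(\mu)=\mu_1^q+\sum_{s<R}\mu_{s+1}^{q-p}2^{-j_s\beta p}+2^{-j_R\beta_1q}1\{j_R<J\}.$$

For the balanced levels, (2.5) gives

$$\Delta(\tau)\le CR\psi^q,\qquad \Delta(\lambda)\le CR(\log n)^{q/2}\psi^q. \tag{B.3}$$

Let $B_s(x)=|\Pi_{j_s}f(x)-f(x)|$ and $\bar B_s(x)=\max_{t\ge s}B_t(x)$. Let $s^*=s^*(x)$ be the smallest $s\le R$ such that $B_t(x)\le\mu_{t+1}$ for all $s\le t<R$.

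If $s^*>1$, then $B_{s^*-1}>\mu_{s^*}$, and so $\mu_{s^*}^q\le\mu_{s^*}^{q-p}B_{s^*-1}^p$. If $s^*\le t<R$, then $B_t^q\le\mu_{t+1}^{q-p}B_t^p$. At every $x$, therefore,

$$\mu_{s^*}^q+\bar B_{s^*}^q\le\mu_1^q+\sum_{s<R}\mu_{s+1}^{q-p}B_s^p+B_R^q.$$

By (C1), (B.2) and $\Pi_Jf=f$,

$$\frac1n\sum_x\big\{\mu_{s^*(x)}^q+\bar B_{s^*(x)}(x)^q\big\}\le C\Delta(\mu). \tag{B.4}$$

**Part (i).** Fix $x$ and put $\zeta=\max_t(|\Pi_{j_t}\epsilon(x)|-\lambda_t)_+$. A centered normal variable $N$ with variance at most $v^2$ satisfies $E(|N|-\lambda)_+^q\le Cv^qe^{-\lambda^2/(2v^2)}$. Summing over the distinct levels, we obtain for sufficiently large $C_1$

$$E\zeta^q\le C\tau_1^q\sum_{i\ge0}2^{idq/2}e^{-idq}\le C\tau_1^q.$$

Since the $\lambda_t$ are nondecreasing, $A_s\le2\bar B_s+2\zeta$ for every $s$. Let $\widehat s$ be the selected index. If $\widehat s\le s$, then

$$|\widehat f_{\widehat s}-\widehat f_s|\le A_{\widehat s}+2\lambda_s\le A_s+3\lambda_s.$$

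If $\widehat s>s$, then

$$|\widehat f_{\widehat s}-\widehat f_s|\le A_s+2\lambda_{\widehat s}\le3A_s+2\lambda_s.$$

Also, $|\widehat f_s-f|\le B_s+\lambda_s+\zeta$. Hence, for every $s$,

$$|\widehat f_{\widehat s}-f|\le7\bar B_s+4\lambda_s+7\zeta.$$

Take $s=s^*(x)$ with $\mu=\lambda$. By (B.4), for any choice of levels,

$$E\|\widehat f-f\|_q^q\le C\Delta(\lambda). \tag{B.5}$$

Together with (B.3), this proves (i).

**Part (ii).** Let $\widetilde f$ be the estimator of part (i) constructed for $R+1$ in place of $R$. Because $\nu_{R+1}>\nu_R$, its risk is $o(n^{-\nu_R})$. At each $x$, select the value among $\widehat f_1(x),\dots,\widehat f_R(x)$ that is closest to $\widetilde f(x)$. With $s^*$ defined for $\mu=\tau$,

$$|\widehat f(x)-f(x)|\le|\widehat f_{s^*}(x)-f(x)|+2|\widetilde f(x)-f(x)|.$$

Since $s^*$ is nonrandom, $E|\widehat f_{s^*}(x)-f(x)|^q\le C(B_{s^*}^q+\tau_{s^*}^q)$. Now (B.3) and (B.4) prove (ii).

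**Part (iii).** We use the following theorem of Birgé and Massart (2001); see also Massart (2007, Theorem 4.2). Let $S_m$ be finitely many subspaces of $\mathbb R^n$, let $z_m\ge0$ satisfy $\sum_me^{-z_m}\le1$, and suppose that

$$\mathrm{pen}(m)\ge2\sigma^2\big(\sqrt{\dim S_m}+\sqrt{2z_m}\big)^2.$$

Then the least squares fit that minimizes RSS plus penalty satisfies

$$E|\widehat f-f|_2^2\le C\Big[\min_m\{\operatorname{dist}(f,S_m)^2+\mathrm{pen}(m)\}+\sigma^2\Big].$$

A dyadic partition with $N$ cubes is described by a tree with fewer than $2N$ nodes, so there are at most $4^N$ such partitions. Each defines a space of dimension at most $DN$. The theorem thus applies to (2.1) with weights $3N$. Writing $\#\mathcal P$ for the number of cubes in $\mathcal P$, we get

$$E\|\widehat f-f\|_2^2\le C\min_{\mathcal P}\Big\{\sum_{Q\in\mathcal P}|Q|\,e(f,Q)^2+\frac{\#\mathcal P}n\Big\}. \tag{B.6}$$

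Construct a partition by starting from $\mathcal D_{j_1}$, which has $n\tau_1^2$ cubes. At stage $s=1,\dots,R-1$, examine each cube $Q$ produced by the preceding stage.

If $e(f,Q)\le\tau_{s+1}$, keep $Q$. Its approximation error is at most $|Q|\tau_{s+1}^{2-p}e(f,Q)^p$. Otherwise, replace $Q$ by its subcubes of level $j_{s+1}$. Their number divided by $n$ is $|Q|\tau_{s+1}^2$, which has the same bound.

By (C1′), stage $s$ contributes at most $C\tau_{s+1}^{2-p}2^{-j_s\beta p}$ to (B.6). The cubes that remain after the last stage have total approximation error at most $\|f-\Pi_{j_R}f\|_2^2$. The right side of (B.6) is therefore at most $C\Delta(\tau)$, and (B.3) proves (iii).

## C Proof of Theorem 3.3

We first check (3.2). From (2.3),

$$\frac1{\nu_R}=2+\frac d\beta+\frac d{G_R}\Big(\frac1{\beta_1}-\frac1\beta\Big). \tag{C.1}$$

If $\theta\le1$, then $G_R\to\infty$. If $\theta>1$, then $1/G_R\to1-1/\theta$, and we use the identities

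$$\frac d\theta\Big(\frac1{\beta_1}-\frac1\beta\Big)=\frac{2\min(d,\beta p)}{q\beta_1},\qquad \beta_1=\eta+\frac{\min(d,\beta p)}q,$$

where $\eta=(\beta-d/p)_+$ as before. They give $1/\nu_\infty=(2\eta+d)/\beta_1$.

**Part (i).** If $\theta\le1$, take $h=n^{-1/(2\beta+d)}$, $\alpha=h^\beta$ and $\rho=1$. If $\theta>1$, take $h=n^{-1/(2\eta+d)}$, $\alpha=h^\eta$ and $\rho=h^{\min(d,\beta p)}$. In both cases,

$$nh^d\alpha^2=1,\qquad \alpha\le1,\qquad h^d\le\rho\le1,\qquad \alpha^p\rho=h^{\beta p},\qquad \alpha\rho^{1/q}=n^{-\nu_\infty}.$$

Fix a dyadic cube $U$ with volume in $(2^{-d}\rho,\rho]$. Let $f=c\alpha\sum_Q\pm\phi_Q$ with independent fair signs, where $Q$ runs over the dyadic subcubes of $U$ with side in $(h/2,h]$. For small $c$, (C2) gives $f\in\mathcal F$.

For $x\in U$, changing the sign of the cube containing $x$ changes $f(x)$ by $2c\alpha$. It changes the mean vector of the data by a vector of bounded Euclidean norm. The two-point testing bound gives $E|\widehat f(x)-f(x)|^q\ge c'\alpha^q$ for every estimator. Summing over $x\in U$ proves (i).

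**Part (ii).** By (C.1), uniformly in $R$,

$$\nu_\infty-\nu_R\asymp e^{-R|\log\theta|}\quad(\theta\ne1),\qquad \nu_\infty-\nu_R\asymp R^{-1}\quad(\theta=1). \tag{C.2}$$

Let $R$ be the smallest integer with $\nu_\infty-\nu_R\le\log\log n/(4\log n)$. By (C.2), it has the size stated for $R_n^*$, and $R\le\log n$ for large $n$. Theorem 3.2(i) bounds the risk by $C(\log n)^{7/4}n^{-\nu_\infty}$. This proves the upper bounds on $R_n^*$.

Conversely, apply Theorem 3.1 with $R=M=R_n^*\le\log n$. It gives

$$n^{\nu_\infty-\nu_R}\le C(\log n)^{A+\gamma+3}.$$

Hence $\nu_\infty-\nu_R=O(\log\log n/\log n)$, and (C.2) gives the lower bounds.

**Part (iii).** Choose $j_1$ with $\frac12n^{-1/(2\beta+d)}<2^{-j_1}\le n^{-1/(2\beta+d)}$. Then $\tau_1$ and $2^{-j_1\beta}$ both have order $n^{-\nu_\infty}$. Put

$$\ell_s=\lceil\theta^{-s}\rceil-\lceil\theta^{-1}\rceil+s^2-1,\qquad j_s=\min(J,\ j_1+\ell_s).$$

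Let $R$ be the first index with $j_R=J$. Then $R\le\log\log n/|\log\theta|+C$.

The last term of $\Delta(\lambda)$ vanishes. Since $d(q-p)/2=\theta\beta p$,

$$\Delta(\lambda)\le Cn^{-q\nu_\infty}\Big\{1+\sum_{s\ge1}(1+\ell_{s+1})^{(q-p)/2}\,2^{\beta p(\theta\ell_{s+1}-\ell_s)}\Big\}.$$

Here $\theta\ell_{s+1}-\ell_s\le\theta(s+1)^2-s^2+C$, while $1+\ell_{s+1}$ grows only geometrically. The series converges because $\theta<1$. Now (B.5) proves (iii).

## D Proof of Theorem 3.4

Index the cubes of $\mathcal D_b$ by integer vectors in the usual way, and keep those whose indices are all congruent to 1 modulo 4. There are $N=2^{(b-2)d}$ such cubes $T$, and their triples $3T$ are disjoint.

Carry out the construction of Appendix A independently in each $T$, with three changes. Replace $[0,1)^d$ by $T$ and $n$ by $n'=n2^{-bd}$. Increase all dyadic levels by $b$. Multiply all amplitudes $a_s$, and hence all thresholds $\delta_s$, by $2^{-b\beta}$. Let $f$ be the sum of the $N$ resulting functions.

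Fix $t$ and collect the terms with this index from all the cubes $T$. Each cube volume has been multiplied by $2^{-bd}$, there are fewer than $2^{bd}$ copies, and each coefficient has been multiplied by $2^{-b\beta}$. The collected terms therefore form $c_0(R+1)^{-\gamma}$ times a layer at level $j_t+b$. By (C2), $f\in\mathcal F$. The hypothesis of Lemma A.1 also remains valid, because the bound on $|\phi_t|_2^2$ holds with $n'$ in place of $n$ and the amplitudes have only decreased.

Fix one of the $H$ procedures. Let $Z_T$ be the fraction of missed points in the random cube $U_T\subset T$. As in (A.4), $EZ_T\ge1/\{3(R+1)\}$.

The candidate values at $x\in T$ depend only on the data in $3T$. On $3T$, only the function constructed for $T$ is nonzero. The variables $Z_T\in[0,1]$ are therefore independent, and the Chernoff bound gives

$$P\Big(\sum_TZ_T<\frac N{6(R+1)}\Big)\le\exp\Big\{-\frac N{24(R+1)}\Big\}\le\frac1{2H}.$$

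With probability at least $1/2$, then, $\sum_TZ_T\ge N/\{6(R+1)\}$ holds for all $H$ procedures at once. On this event, whichever procedure is chosen, the argument for (A.5) gives

$$\|\widehat f-f\|_q^q\ge c\,2^{-bd}\big(2^{-b\beta}M^{-1}R^{-\gamma-1}(n')^{-\nu_R}\big)^q\,\frac N{6(R+1)}.$$

Finally, $2^{-bd}N=4^{-d}$, $n'\le n$ and $2^{bd}\le CR\log(2H)$. Taking expectations and $q$th roots completes the proof.
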